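# MULTIOBJECTIVE SYMMETRIC DUALITY AT NON-ISOLATED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Strong duality is proved for Wolfe and Mond-Weir type multiobjective symmetric pairs over closed convex cones with a continuously differentiable kernel. The usual Hessian and linear independence assumptions are replaced by a plateau condition: the solution lies in a bounded component of a level set, along which its stationary scalarisations are locally maximal. This component need not be a point, a manifold or a convex set. The dual solution may differ from the primal one in both the second variable and the weights. For the sign-constrained Wolfe pair with a kernel concave in the second variable, boundedness is shown to be sharp.

## 1. INTRODUCTION

Symmetric dual programs go back to Dorn [4] and to Dantzig, Eisenberg and Cottle [3]. Bazaraa and Goode [2] admitted cone constraints, and Weir and Mond [16] a vector kernel $K(x,y)$. Gulati, Husain and Ahmed [6] treated the vector problems under the invexity of Hanson [7]. Their main result [6, Theorem 2] states that a weak efficient solution $(x_0,y_0,\lambda_0)$ of the Wolfe primal is properly efficient for the dual with multiplier $\lambda_0$. Besides invexity, it assumes that

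- (H): $\nabla_{yy}(\lambda_0^TK)(x_0,y_0)$ is positive or negative definite, and
- (L): the gradients $\nabla_yK^i(x_0,y_0)$ are linearly independent.

The theory was later extended to cones and to mixed models, for instance in [14, 8, 1]. As far as we know, the strong duality theorems in this line all rest on the Fritz John conditions and retain a nondegeneracy assumption on second derivatives. For a scalar convex-concave kernel this can be avoided by minimax or conjugacy methods; see Mangasarian and Ponstein [9] and Rockafellar [13]. For scalar invex-incave functions, Thoma, Shen and He [15] recently showed that minimax points are saddle points, under assumptions that include an inner continuity property of the best response maps.

Here we treat vector kernels when $y_0$ belongs to a continuum of equally good points. Then neither $y_0$ nor $\lambda_0$ need occur in a dual solution of the same value (Example 1), so a new point and new weights must be found together. Theorem 2 finds them when the continuum is a *bounded plateau* in the sense of Definition 3. It uses only first derivatives, places no rank condition on the gradients, and contains [6, Theorem 2]. It has two further consequences.

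- If $-K(x_0,\cdot)$ is invex and $\nabla_y(\lambda_0^TK)(x_0,y_0)=0$, then (H) and (L) can be replaced by the boundedness of one component of a level set of $K(x_0,\cdot)$ (Corollary 1). Condition (L) excludes this case altogether.
- If $K(x_0,\cdot)$ is concave, it suffices that the points of the constraint cone at which it takes the primal value form a nonempty bounded set (Corollary 2). For the sign-constrained pair, whenever that set is unbounded, duality fails for some kernel with the same section $K(x_0,\cdot)$ (Theorem 6).

The proof combines a pseudo-gradient deformation with Brouwer's theorem, a technique borrowed from critical point theory [10, 11]. The deformation used here increases two different scalarisations at once. Section 4 applies it to the Mond-Weir pair.

## 2. PREREQUISITES

Throughout, $K:R^n\times R^m\to R^p$ is continuously differentiable. Superscripts denote components, and inequalities between vectors, strict or not, are componentwise. We write $e=(1,\dots,1)^T$ and $\Delta=\{\alpha\ge0:\alpha^Te=1\}$. The Euclidean projection onto a closed convex set $Q$ is $P_Q$. The dual of a cone $D$ is $D^*=\{s:s^Ty\ge0\text{ for all }y\in D\}$.

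DEFINITION 1: A feasible point of a vector minimisation problem, with value $z_0$, is *weak efficient* if no feasible value $z$ satisfies $z<z_0$. It is *properly efficient* if there is an $M>0$ such that, whenever $z$ is a feasible value and $z^i<z_0^i$, some $j$ satisfies $z_0^i-z^i\le M(z^j-z_0^j)$. Signs are reversed for maximisation.

An optimiser of the objective weighted by $\alpha\in\Delta$ is weak efficient. If $\alpha>0$, it is properly efficient (Geoffrion [5]).

DEFINITION 2: A differentiable function $\phi$ is *invex* with respect to $\eta$ if $\phi(x)-\phi(u)\ge\eta(x,u)^T\nabla\phi(u)$ for all $x,u$. It is *pseudo-invex* if $\eta(x,u)^T\nabla\phi(u)\ge0$ implies $\phi(x)\ge\phi(u)$. A vector function is invex if its components are invex with respect to a common $\eta$.

DEFINITION 3: Let $g:R^m\to R^p$ be $C^1$ with $g(y_0)=0$. Let $S$ be the connected component of $g^{-1}(0)$ containing $y_0$, and put
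$$\Lambda(g,y_0)=\{\alpha\in\Delta:\nabla(\alpha^Tg)(y_0)=0\}.$$
We say that $g$ has the *bounded plateau* $S$ at $y_0$ if

- (P1): $\Lambda(g,y_0)$ contains a vector $\lambda_0>0$,
- (P2): $S$ is bounded, and
- (P3): on some neighbourhood of $S$, $\alpha^Tg\le0$ for all $\alpha\in\Lambda(g,y_0)$.

Condition (P3) is automatic when $-g$ is invex, and in particular when the components of $g$ are concave.

We shall use Šura-Bura's theorem [12]: a compact component of a locally compact Hausdorff space has a neighbourhood base consisting of compact open sets. The next lemma is the basis of our strong duality theorems.

LEMMA 1. *Let $Q\subset R^l$ be compact and convex with $0\in Q$. Let $k:R^l\times R^m\to R^p$ be $C^1$, and let $g=k(0,\cdot)$ have the bounded plateau $S$ at $y_0$. Suppose that the system*
$$\nabla_y(\lambda^Tk)(w,y)=0,\qquad k(w,y)<0,\qquad w\in Q,\quad\lambda>0\tag{1}$$
*has no solution. Then there exist $y^*\in S$ and $\alpha\in\Lambda(g,y_0)$ such that*
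$$\nabla(\alpha^Tg)(y^*)=0,\qquad w^T\nabla_w(\alpha^Tk)(0,y^*)\ge0\quad\text{for all }w\in Q.\tag{2}$$

PROOF: Write $\Lambda=\Lambda(g,y_0)$. By (P3), the first condition in (2) holds on all of $S\times\Lambda$. For $y\in R^m$ and $\alpha\in\Delta$ put
$$q(y,\alpha)=\nabla_w(\alpha^Tk)(0,y),\qquad\omega(y,\alpha)=P_Q(-q(y,\alpha)).$$
The projection satisfies $(q+\omega)^T(w-\omega)\ge0$ for all $w\in Q$. Hence $\omega^Tq\le-|\omega|^2$, and $\omega=0$ implies the second condition in (2). Suppose, for a contradiction, that $\omega$ has no zero on the compact set $S\times\Lambda$.

*Step 1: localisation and scaling.* There are $\gamma>0$ and an open neighbourhood of $S$ on which
$$\alpha^Tg(y)\le0,\qquad\omega(y,\alpha)^Tq(y,\alpha)\le-\gamma\qquad\text{for all }\alpha\in\Lambda.\tag{3}$$
By Šura-Bura's theorem, this neighbourhood contains a compact, relatively open subset of $g^{-1}(0)$ that contains $S$. Let $N$ be the closed $\varepsilon$-neighbourhood of that subset. For small $\varepsilon$, (3) holds on $N$ and $g$ has no zero on $\partial N$.

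Put $L=(3+\log p)/\gamma$, and for $0<t\le1$ define
$$f(w,y)=\frac Lt\,k(tw,y).$$
By the mean value theorem there is a constant $c\ge1$, independent of $t$, such that
$$\Big|f(w,y)-\frac Lt\,g(y)\Big|\le c-1\qquad\text{on }Q\times N.\tag{4}$$
Since $\nabla_wk$ is uniformly continuous on compact sets, for all small $t$ we also have
$$\alpha^Tf(w,y)\le\frac Lt\,\alpha^Tg(y)+L\,w^Tq(y,\alpha)+1\qquad\text{on }Q\times N\times\Delta.\tag{5}$$

Let $J$ be the $p\times m$ Jacobian of $g$ at $y_0$ and let $E$ be its range, so that $\Lambda=\Delta\cap E^\perp$. The positive vector $\lambda_0$ is orthogonal to $E$. Hence there is a $\kappa>0$ with $\max_ia^i\ge\kappa|a|$ for all $a\in E$. Choose $R$ with
$$\kappa R>2c+\log p,\tag{6}$$
and set $B=\{a\in E:|a|\le R\}$ and $b=R+c+1$.

Take a linear map $A:E\to R^m$ with $LJAa=a$, and put $y_a=y_0+tAa$. As $t\to0$, $(L/t)g(y_a)\to a$ uniformly on $B$. Thus for small $t$, by (4),
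$$y_a\in\operatorname{int}N,\qquad|f(w,y_a)-a|\le c\qquad\text{for }(w,a)\in Q\times B.\tag{7}$$

Let $\ell(z)=\log\sum_i\exp z^i$ and $\pi(z)=\nabla\ell(z)$. Then $\pi(z)$ is a positive vector in $\Delta$, and its entropy is $\ell(z)-\pi(z)^Tz$. Therefore
$$\max_iz^i\le\ell(z)\le\pi(z)^Tz+\log p.\tag{8}$$
Consider the compact set
$$\Omega=\{(w,y)\in Q\times N:\ \ell(f(w,y))\le-\tfrac12,\ \ \lambda_0^Tf(w,y)\ge-b\}.$$
On $\Omega$ we have $-b/\lambda_0^i\le f^i<0$ for every $i$. By (4), $|g(y)|=O(t)$ there. So for small $t$, $\Omega$ does not meet $Q\times\partial N$. Fix a $t$ for which this, (5) and (7) all hold.

*Step 2: the deformation.* Let $(w,y)\in\Omega$. Each point of the segment joining $\nabla_y(\ell\circ f)(w,y)$ to $\nabla_y(\lambda_0^Tf)(w,y)$ has the form $(L/t)\nabla_y(\lambda^Tk)(tw,y)$ with $\lambda>0$. Also $tw\in Q$ and $k(tw,y)<0$. As (1) has no solution, the segment misses the origin. Hence some vector has inner product greater than $1$ with both endpoints.

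By compactness and a partition of unity, there is a smooth, compactly supported map $V:R^l\times R^m\to R^m$ with
$$V^T\nabla_y(\ell\circ f)>1,\qquad V^T\nabla_y(\lambda_0^Tf)>1\qquad\text{on }\Omega.\tag{9}$$
Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-\frac12,\infty)$. For $(w,a)\in Q\times B$, let $\bar y(w,a)$ be the value at time $b$ of the solution of
$$\dot y=\chi\big(\ell(f(w,y))\big)V(w,y),\qquad y(0)=y_a.$$
The right side is $C^1$ and compactly supported, so $\bar y$ is well defined and continuous. We claim that
$$\bar y\in N,\qquad\ell(f(w,\bar y))\ge-1,\qquad\text{and}\quad\bar y=y_a\ \text{ if }|a|=R.\tag{10}$$

If $\ell(f(w,y_a))\ge-\frac12$, the solution is constant and (10) is clear. By (6), (7) and (8), this case occurs whenever $|a|=R$.

Otherwise the solution starts in the open set of those $y\in\operatorname{int}N$ for which $\ell\circ f<-\frac12$ and $\lambda_0^Tf>-b$. At a first exit from this set, $(w,y)$ would lie in $\Omega$, so $y\notin\partial N$. The level $\ell\circ f=-\frac12$ consists of rest points and cannot be reached. The level $\lambda_0^Tf=-b$ cannot be reached because $\lambda_0^Tf$ is nondecreasing, by (9). So the solution never exits. Initially $\ell\circ f\ge\lambda_0^Tf>-b$. By (9), $\ell\circ f$ is nondecreasing, and it grows at a rate greater than $1$ while it is at most $-1$. This proves (10).

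*Step 3: a fixed point.* Write $\bar\pi=\pi(f(w,\bar y(w,a)))$. The continuous map
$$(w,a)\longmapsto\big(\omega(\bar y,\bar\pi),\ P_B(a-P_E\bar\pi)\big)$$
sends $Q\times B$ into itself. By Brouwer's theorem it has a fixed point $(w,a)$. The projection inequality for $B$, tested at $0$, gives $\bar\pi^Ta\le0$.

If $|a|=R$, then $\bar y=y_a$, and (7), (8) and (6) yield
$$\bar\pi^Ta\ge\ell(f(w,y_a))-\log p-c\ge\kappa R-2c-\log p>0.$$
Hence $|a|<R$. The fixed point equation now forces $P_E\bar\pi=0$, that is, $\bar\pi\in\Lambda$. Since $w=\omega(\bar y,\bar\pi)$, relations (10), (8), (5) and (3) give
$$-1-\log p\le\bar\pi^Tf(w,\bar y)\le-L\gamma+1=-2-\log p.$$
This contradiction proves the lemma. □

## 3. WOLFE TYPE SYMMETRIC DUALITY

Let $C\subset X\subset R^n$ and $D\subset Y\subset R^m$ be closed convex cones. They need not be pointed or have interior points. Put
$$s(x,y,\lambda)=-\nabla_y(\lambda^TK)(x,y),\qquad r(u,v,\lambda)=\nabla_x(\lambda^TK)(u,v).$$

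PRIMAL PROBLEM.

(WP): Minimise $K(x,y)+[y^Ts(x,y,\lambda)]e$

subject to $x\in X$, $s(x,y,\lambda)\in D^*$, $\lambda\in\Delta$, $\lambda>0$.

DUAL PROBLEM.

(WD): Maximise $K(u,v)-[u^Tr(u,v,\lambda)]e$

subject to $v\in Y$, $r(u,v,\lambda)\in C^*$, $\lambda\in\Delta$, $\lambda>0$.

When $C$ and $D$ are the nonnegative orthants, the choice $X=R^n$, $Y=R^m$ gives the pair of [6]. The choice $X=C$, $Y=D$ gives the sign-constrained pair of [16]. For any $\alpha\in\Delta$, zero components being allowed, $(WP)_\alpha$ and $(WD)_\alpha$ denote the problems with the multiplier fixed at $\alpha$.

The first theorem is [6, Theorem 1] written for cones. We include it for completeness.

THEOREM 1. (Weak Duality.) *Fix $\lambda\in\Delta$. Suppose that, whenever $(x,y)$ is feasible for $(WP)_\lambda$ and $(u,v)$ for $(WD)_\lambda$, the functions $K(\cdot,v)$ and $-K(x,\cdot)$ are invex with respect to $\eta$ and $\xi$, where $\eta(x,u)+u\in C$ and $\xi(v,y)+y\in D$. Then every primal value $z$ and dual value $z'$ of these problems satisfy $\lambda^Tz\ge\lambda^Tz'$.*

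PROOF: Let $r=r(u,v,\lambda)$ and $s=s(x,y,\lambda)$. The cone conditions give $\eta^Tr\ge-u^Tr$ and $-\xi^Ts\le y^Ts$. By invexity,
$$\lambda^TK(u,v)-u^Tr\le\lambda^TK(x,v)\le\lambda^TK(x,y)+y^Ts.\qquad\square$$

We call a $C^1$ function $\rho:R^m\to R$ a *tilt* if
$$\nabla\rho(y)\in D^*\quad\text{and}\quad y^T\nabla\rho(y)\le\rho(y)\qquad\text{for all }y.$$
The basic example is $\rho(y)=s^Ty$ with $s\in D^*$. The second requirement holds for every concave $\rho$ with $\rho(0)=0$.

THEOREM 2. (Strong Duality.) *Assume that*

- (A1): *$(x_0,y_0,\lambda_0)$ is weak efficient for (WP), with value $z_0$ and $s_0=s(x_0,y_0,\lambda_0)$, and*
- (A2): *for $\rho(y)=s_0^Ty$, or for some other tilt with $\rho(y_0)=s_0^Ty_0$ and $\nabla\rho(y_0)=s_0$, the function*
$$g(y)=K(x_0,y)+\rho(y)e-z_0$$
*has a bounded plateau $S$ at $y_0$.*

*Then the following hold.*

(i) *There exist $y^*\in S\cap D$ and $\alpha\in\Lambda(g,y_0)$ such that $(x_0,y^*)$ is feasible for both $(WP)_\alpha$ and $(WD)_\alpha$, with value $K(x_0,y^*)=z_0$ in each.*

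(ii) *If $(x_0,y_0,\lambda_0)$ is properly efficient, $\alpha$ can be chosen positive. If the vectors $\nabla_yK^i(x_0,y_0)$ are affinely independent, then $\alpha=\lambda_0$.*

(iii) *If the hypotheses of Theorem 1 hold for $\lambda=\alpha$, then $(x_0,y^*)$ is weak efficient for $(WD)_\alpha$, and it is properly efficient when $\alpha>0$.*

Note that $g(y_0)=0$ and (P1) hold automatically. Only (P2) and (P3) are being assumed.

PROOF: (i) Let $Q$ be the set of $w=(h,\tau,\sigma)\in R^n\times R\times R^m$ with $x_0+h\in X$, $\sigma\in D^*$ and $|h|,|\tau|,|\sigma|\le1$. Define
$$k(w,y)=K(x_0+h,y)+\big[(1+\tau)\rho(y)+\sigma^Ty\big]e-z_0.$$
Suppose that $(w,y,\lambda)$ solves (1), and normalise $\lambda$ so that $\lambda^Te=1$. Then
$$s(x_0+h,y,\lambda)=(1+\tau)\nabla\rho(y)+\sigma\in D^*,$$
so $(x_0+h,y,\lambda)$ is feasible for (WP). Since $y^T\nabla\rho(y)\le\rho(y)$, its value is at most $z_0+k(w,y)<z_0$. This contradicts (A1).

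Lemma 1 therefore supplies $y^*\in S$ and $\alpha\in\Lambda(g,y_0)$. With $r^*=r(x_0,y^*,\alpha)$ and $s^*=s(x_0,y^*,\alpha)$, conditions (2) read
$$s^*=\nabla\rho(y^*),\qquad h^Tr^*+\tau\rho(y^*)+\sigma^Ty^*\ge0\quad\text{on }Q.$$
Vary $h$, $\tau$ and $\sigma$ separately. Small multiples of $\pm x_0$ and small elements of $X$ are admissible values of $h$. We obtain
$$r^*\in X^*\subset C^*,\qquad x_0^Tr^*=0,\qquad\rho(y^*)=0,\qquad y^*\in D^{**}=D\subset Y.\tag{11}$$
Moreover $s^*\in D^*$, and so $0\le y^{*T}s^*\le\rho(y^*)=0$. Finally, $g(y^*)=0$ gives $K(x_0,y^*)=z_0$. This proves (i).

(ii) Let $M$ be the constant of Definition 1, and put
$$\theta=\frac1{M+1},\qquad T=(1-\theta)I+\theta e\lambda_0^T.$$
The matrix $T$ is invertible, $Te=e$ and $\lambda_0^TT=\lambda_0^T$.

We first show that no value $z$ of (WP) satisfies $T(z-z_0)<0$. Otherwise $\lambda_0^T(z-z_0)<0$, so $\mu=\max_i(z_0^i-z^i)$ is positive. Also $(1-\theta)(z^j-z_0^j)<\theta\mu$ for every $j$. This says that $M(z^j-z_0^j)<\mu$ for every $j$, contrary to proper efficiency.

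Now consider the kernel $TK$. If $(x,y,\lambda)$ is primal feasible for $TK$, then $(x,y,T^T\lambda)$ is primal feasible for $K$, and the first value is $T$ times the second. Hence (A1) holds for $TK$. The function $g$ becomes $Tg$, which has the same zero set, and $T^T$ maps $\Lambda(Tg,y_0)$ into $\Lambda(g,y_0)$. Hence (A2) holds too. Part (i) for $TK$ gives a pair $(y^*,\tilde\alpha)$. Then $y^*$ and
$$\alpha=T^T\tilde\alpha=(1-\theta)\tilde\alpha+\theta\lambda_0>0$$
satisfy (i) for $K$.

For the second assertion, every $\alpha\in\Lambda(g,y_0)$ satisfies $\sum_i(\alpha^i-\lambda_0^i)\nabla_yK^i(x_0,y_0)=0$, and these coefficients sum to zero. Affine independence gives $\alpha=\lambda_0$.

(iii) By (i) and Theorem 1, $(x_0,y^*)$ maximises the $\alpha$-weighted objective of $(WD)_\alpha$. □

COROLLARY 1. (Invex Kernels.) *Let (A1) hold with $s_0=0$, and let $-K(x_0,\cdot)$ be invex. If the component $S$ of $y_0$ in $\{y:K(x_0,y)=K(x_0,y_0)\}$ is bounded, then the conclusions of Theorem 2 hold.*

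PROOF: Take $\rho=0$. Then $-g$ is invex, which gives (P3). □

For a nonconcave invex kernel with $s_0\ne0$, we do not claim that (P3) is automatic. It remains a hypothesis in that case.

COROLLARY 2. (Concave Kernels.) *Let (A1) hold, and let the components of $K(x_0,\cdot)$ be concave. Suppose that*
$$F=\{y\in D:K(x_0,y)=z_0\}$$
*is nonempty and bounded. Then, for any $y_1\in F$, Theorem 2 applies at $(x_0,y_1,\lambda_0)$, with the same value $z_0$ and with $y^*\in F$.*

PROOF: Concavity gives
$$\lambda_0^TK(x_0,y)+s_0^Ty\le\lambda_0^Tz_0\qquad\text{for all }y\in R^m.\tag{12}$$
Let $y_1\in F$. Since $s_0^Ty_1\ge0$, (12) shows that $s_0^Ty_1=0$ and that $y_1$ maximises the left side. Thus $s(x_0,y_1,\lambda_0)=s_0$, and $(x_0,y_1,\lambda_0)$ satisfies (A1) with value $z_0$. Put
$$\rho(y)=1-\exp(-s_0^Ty)-\operatorname{dist}(y,D)^2.$$
This function is concave, vanishes at $0$, and has gradient
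$$\exp(-s_0^Ty)s_0+2(P_Dy-y)\in D^*.$$
So it is a tilt, with $\rho(y_1)=0$ and $\nabla\rho(y_1)=s_0$.

We have $\rho(y)\le s_0^Ty$, with equality only if $y\in D$ and $s_0^Ty=0$. By (12), $\lambda_0^Tg(y)\le\rho(y)-s_0^Ty$. Hence every zero of $g$ lies in $F$, which gives (P2). The components of $g$ are concave, which gives (P3). □

Nonemptiness of $F$ is necessary for conclusion (i). It holds, for example, when $y_0\in D$ and $s_0^Ty_0=0$. Boundedness is discussed in Section 5.

REMARK 1. Theorem 2 contains [6, Theorem 2]. Assume (A1), (H) and (L), and take $\rho(y)=s_0^Ty$. By (L), $\Lambda(g,y_0)=\{\lambda_0\}$. If the Hessian is negative definite, then $y_0$ is a strict local maximiser of $\lambda_0^Tg$. Thus (A2) holds with $S=\{y_0\}$, and we get $y^*=y_0$ and $\alpha=\lambda_0$.

The positive definite alternative cannot occur. In that case $\max_ig^i\ge\lambda_0^Tg>0$ on a punctured closed ball about $y_0$. For small $\tau\ne0$ with $\tau s_0^Ty_0\le0$, let $y_\tau$ be any minimiser of $\max_ig^i(y)+\tau s_0^Ty$ on the ball. Then $y_\tau\to y_0$ as $\tau\to0$. The first order condition gives a $\lambda_\tau\in\Delta$ with
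$$s(x_0,y_\tau,\lambda_\tau)=(1+\tau)s_0.$$
By (L), $\lambda_\tau\to\lambda_0$, so $\lambda_\tau>0$ for small $\tau$. Also $y_\tau\ne y_0$, since otherwise (L) would give $\lambda_\tau=(1+\tau)\lambda_0\notin\Delta$. Thus $y_0$ is not a minimiser, and the minimum is less than $\tau s_0^Ty_0\le0$. The feasible point $(x_0,y_\tau,\lambda_\tau)$ then has value less than $z_0$, contradicting (A1).

REMARK 2. The case $s_0=0$ of Corollary 1 is the natural one for the pair of [6]. For that pair, (11) gives $r^*=0$. Suppose that $K$ is $C^2$, that weak duality holds at $\alpha$, and that $\nabla_{xx}(\alpha^TK)(x_0,y^*)$ is nonsingular. The implicit function theorem gives a $C^1$ map $u(v)$ with $u(y^*)=x_0$ and $r(u(v),v,\alpha)=0$ near $y^*$. These points are dual feasible, so $\alpha^TK(u(v),v)$ has a local maximum at $y^*$. Differentiating gives $\nabla_y(\alpha^TK)(x_0,y^*)=0$, which is incompatible with (L) at that point. Consequently, for $C^2$ kernels, the hypotheses of [6, Theorem 2] can hold only when $\nabla_{xx}(\lambda_0^TK)(x_0,y_0)$ is singular.

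THEOREM 3. (Converse Duality.) *Assume that*

- (B1): *$(u_0,v_0,\lambda_0)$ is weak efficient for (WD), with value $z_0$ and $r_0=r(u_0,v_0,\lambda_0)$, and*
- (B2): *the function $x\mapsto z_0-K(x,v_0)+(r_0^Tx)e$ has a bounded plateau $S$ at $u_0$.*

*Then there exist $x^*\in S\cap C$ and $\alpha\in\Delta$ such that $(x^*,v_0)$ is feasible for $(WP)_\alpha$ and $(WD)_\alpha$, with value $z_0$ in each. If the given solution is properly efficient, $\alpha$ can be chosen positive. Under the hypotheses of Theorem 1 for $\lambda=\alpha$, the point $(x^*,v_0)$ is weak efficient for $(WP)_\alpha$, and properly efficient when $\alpha>0$.*

PROOF: Apply Theorem 2 to the kernel $\hat K(y,x)=-K(x,y)$, with $(X,C)$ and $(Y,D)$ interchanged. Its primal and dual problems are (WD) and (WP) with the objectives negated. □

## 4. MOND-WEIR TYPE SYMMETRIC DUALITY

We keep the cones and the notation of Section 3.

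PRIMAL PROBLEM.

(MP): Minimise $K(x,y)$

subject to $x\in X$, $s(x,y,\lambda)\in D^*$, $y^Ts(x,y,\lambda)\le0$, $\lambda\in\Delta$, $\lambda>0$.

DUAL PROBLEM.

(MD): Maximise $K(u,v)$

subject to $v\in Y$, $r(u,v,\lambda)\in C^*$, $u^Tr(u,v,\lambda)\le0$, $\lambda\in\Delta$, $\lambda>0$.

The remaining constraints are homogeneous in $\lambda$, so the normalisation $\lambda^Te=1$ loses nothing. The problems $(MP)_\alpha$ and $(MD)_\alpha$ are defined as before. Weak duality is again that of [6].

THEOREM 4. (Weak Duality.) *Fix $\lambda\in\Delta$. Suppose that, whenever $(x,y)$ is feasible for $(MP)_\lambda$ and $(u,v)$ for $(MD)_\lambda$, the functions $\lambda^TK(\cdot,v)$ and $-\lambda^TK(x,\cdot)$ are pseudo-invex with respect to $\eta$ and $\xi$, where $\eta(x,u)+u\in C$ and $\xi(v,y)+y\in D$. Then $\lambda^TK(x,y)\ge\lambda^TK(u,v)$ for all such points.*

PROOF: We have $\eta^Tr\ge-u^Tr\ge0$ and $\xi^Ts\ge-y^Ts\ge0$. Hence $\lambda^TK(u,v)\le\lambda^TK(x,v)\le\lambda^TK(x,y)$. □

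THEOREM 5. (Strong Duality.) *Assume that*

- (C1): *$(x_0,y_0,\lambda_0)$ is weak efficient for (MP), with value $z_0$ and $s_0=s(x_0,y_0,\lambda_0)$, and*
- (C2): *the function*
$$g(y)=\begin{cases}K(x_0,y)-z_0&\text{if }s_0=0,\\ \big(K(x_0,y)-z_0,\ s_0^T(y-y_0)\big)&\text{if }s_0\ne0\end{cases}$$
*has a bounded plateau $S\subset Y$ at $y_0$.*

*Then there exist $y^*\in S$ and $\alpha\in\Delta$ such that $(x_0,y^*)$ is feasible for $(MP)_\alpha$ and $(MD)_\alpha$, with value $z_0$. If the given solution is properly efficient, $\alpha$ can be chosen positive. Under the hypotheses of Theorem 4 for $\lambda=\alpha$, the point $(x_0,y^*)$ is weak efficient for $(MD)_\alpha$, and properly efficient when $\alpha>0$.*

PROOF: Let $Q=\{h:x_0+h\in X,\ |h|\le1\}$. Define $k(h,y)$ by replacing $K(x_0,y)$ with $K(x_0+h,y)$ in the formula for $g$. Write a weight vector for $k$ as $(\lambda,\beta)$, where $\beta$ weights the extra component. If $s_0=0$, read $\beta s_0$ as $0$.

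A solution of (1), scaled so that $\lambda^Te=1$, would satisfy
$$s(x_0+h,y,\lambda)=\beta s_0\in D^*,\qquad s_0^Ty\le s_0^Ty_0\le0,\qquad K(x_0+h,y)<z_0.$$
This contradicts (C1). So Lemma 1 gives $y^*\in S$ and a nonzero weight vector $(\alpha,\beta)\ge0$ with $s(x_0,y^*,\alpha)=\beta s_0$. Here $\alpha\ne0$. This is clear if $s_0=0$, and otherwise $\alpha=0$ would force $\beta=0$. Rescale so that $\alpha\in\Delta$.

From $g(y^*)=0$ we get $K(x_0,y^*)=z_0$ and $s_0^Ty^*=s_0^Ty_0\le0$. Thus $(x_0,y^*)$ is feasible for $(MP)_\alpha$. As in (11), $r(x_0,y^*,\alpha)$ lies in $C^*$ and is orthogonal to $x_0$. Since $y^*\in Y$, the point is feasible for $(MD)_\alpha$.

For a properly efficient solution, apply this argument to $TK$, as in Theorem 2(ii). The vector $s_0$ and the extra component of $g$ are unchanged. The map $(\alpha,\beta)\mapsto(T^T\alpha,\beta)$ sends stationary weights for the new function to stationary weights for $g$, so (C2) persists. We obtain a positive multiplier $T^T\tilde\alpha$. The last assertion follows from Theorem 4. □

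REMARK 3. For the pair of [6], the condition $S\subset Y$ is automatic, and the statement of Corollary 1 carries over to (MP). Under (L) and a negative definite Hessian, the stationary weights of $g$ are proportional to $(\lambda_0,1)$, and (C2) holds with $S=\{y_0\}$. This recovers the negative definite case of [6, Theorem 5]. The positive definite case of that theorem is not covered by Theorem 5.

## 5. SHARPNESS

The following result is a converse to Corollary 2. For the sign-constrained pair, no hypothesis on a concave section $K(x_0,\cdot)$ alone can guarantee strong duality when $F$ is unbounded.

THEOREM 6. *Let $X=C=R^n_+$ and $Y=D=R^m_+$. Let (A1) hold, let the components of $K(x_0,\cdot)$ be concave, and suppose that the set $F$ of Corollary 2 is unbounded. Then there is a $C^1$ kernel $\tilde K$, concave in $y$ and convex in $x$ for $y\ge0$, with $\tilde K(x_0,\cdot)=K(x_0,\cdot)$, such that $(x_0,y_0,\lambda_0)$ is weak efficient for its primal but none of its duals $(WD)_\alpha$, $\alpha\in\Delta$, takes the value $z_0$.*

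PROOF: By (12) and $\lambda_0>0$, we have $F=\{y\ge0:K(x_0,y)\ge z_0\}$. This set is closed, convex and unbounded, so it contains a ray with direction $d\ge0$, $d\ne0$. Each $K^i(x_0,\cdot)$ is constant on the ray. The gradient inequality for concave functions then gives $d^T\nabla_yK^i(x_0,y)\ge0$ for every $y$. Define
$$\tilde K(x,y)=K(x_0,y)+(h^2d^Ty-h)e,\qquad h=x^1-x_0^1,$$
where $h^2$ is the square of the scalar $h$. This kernel has the stated convexity properties.

At a primal feasible point,
$$0\ge d^T\nabla_y(\lambda^T\tilde K)(x,y)\ge h^2|d|^2,$$
so $h=0$. Every primal value for $\tilde K$ is therefore a primal value for $K$ at $x=x_0$. Hence $(x_0,y_0,\lambda_0)$ remains weak efficient.

Let $(u,v)$ be dual feasible for any multiplier, and put $h=u^1-x_0^1\le u^1$ and $\delta=d^Tv\ge0$. The dual constraint reads $2h\delta\ge1$, so $h^2\delta>0$. The dual value is
$$K(x_0,v)+\big[h^2\delta-h-u^1(2h\delta-1)\big]e\le K(x_0,v)-h^2\delta\,e.$$
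By (12), its inner product with $\lambda_0$ is less than $\lambda_0^Tz_0$. □

Finally, the freedom to change both $y_0$ and $\lambda_0$ in Theorem 2 is needed, even under the invexity hypotheses of [6].

EXAMPLE 1. Take the pair of [6] with $n=p=2$ and $m=1$. Let $\zeta$ be the first coordinate of $x$ minus the second, let $\psi(y)=-\operatorname{dist}(y,[1,2])^3$, and put
$$K(x,y)=\Big(\zeta\big(y-\tfrac32\big)+\psi(y),\ \ \zeta y+\psi(y)\Big).$$
The dual constraint is equivalent to $v=\frac32\lambda^1$. The hypotheses of Theorem 1 hold for every $\lambda\in\Delta$, with $\eta(x,u)=x-u+|x|(1,1)^T$ and $\xi(v,y)=v-y$.

A primal feasible point has $s=-\zeta-\psi'(y)\ge0$. Its value is $(P-\frac32\zeta,\,P)$, where $P=\zeta y+\psi(y)+sy$. The gradient inequality for the concave function $\zeta y+\psi(y)$, between $y$ and $1$, gives $P\ge\zeta+s\ge\zeta$. Therefore
$$\tfrac23\big(P-\tfrac32\zeta\big)+\tfrac13P\ge0.$$
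It follows that $x_0=0$, $y_0=2$, $\lambda_0=(\frac12,\frac12)$ is properly efficient, with $z_0=0$ and $s_0=0$. Both (H) and (L) fail, whereas Corollary 1 applies with $S=[1,2]$.

A dual feasible point has value $K(u,v)$. This vanishes exactly when the two coordinates of $u$ are equal and $v=\frac32\lambda^1\in[1,\frac32]$. So dual solutions of value $z_0$ exist, but none has $v=y_0$ and none has $\lambda=\lambda_0$.
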